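# How many spare voters does it take to characterize margin-based rules?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Holliday, and Pacuit proved that, given infinitely many potential voters, a voting rule on linear ballots depends only on majority margins if and only if it satisfies Preferential Equality and Neutral Reversal. We determine, up to a constant factor, how much of this supply of voters is needed. With $m$ candidates and $N$ potential voters, the two axioms force a rule to be margin-based on all elections with at most $N-Cm^{3/2}$ voters. For large $m$ and $N\ge 2^{Cm^2}$, this fails for $N-cm^{3/2}$ voters, where $c,C>0$ are absolute constants. It fails even for anonymous, neutral, homogeneous rules that are invariant under every margin-preserving change involving at most $2^{cm^2}$ voters. We also prove that the least number of voters realizing a margin matrix exceeds its linear programming relaxation by $\Theta(m^{3/2})$ in the worst case.

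## 1 Introduction

An axiomatic argument that two elections deserve the same outcome often passes through larger elections. It adds imaginary voters, rearranges ballots, and removes the imaginary voters again. If the rule is designed for a fixed population, the additional voters must come from among those who did not vote. How many such spare voters does the argument need?

Fix a set $X$ of $m\ge2$ candidates and a *population* of $N$ potential voters. A *ballot* is a linear order of $X$. A *profile* $\mathbf P$ assigns ballots to a nonempty subset of the population. The *margin* $\mathcal M_{\mathbf P}(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. A *voting rule* is any function $F$ defined on all profiles. It is *margin-based* on a set of profiles if it takes the same value on any two members with the same margins.

A *compensation* transposes adjacent candidates $xy$ to $yx$ in one ballot, and $yx$ to $xy$ in another. A *reversal pair* consists of a ballot $L$ and its reverse $L^{-1}$. We consider two axioms.

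- **Preferential Equality:** if two voters rank $x$ immediately above $y$, the outcome after one of them transposes $x$ and $y$ does not depend on which of them does so. On our domain, this is equivalent to invariance under compensations (Ding et al. 2025, Lemma 2.3).
- **Neutral Reversal** (Saari 2003): the outcome is unaffected when two nonvoters join with a reversal pair.

Ding, Holliday, and Pacuit (2025, Theorem 2.9) prove that these axioms characterize margin-based rules when the population is infinite. Their proof recruits two voters for each transposition it performs, which for an $n$-voter election can mean order $nm^2$ spare voters.

Some spare voters are necessary. Let $N=2$ and consider:

| | voter 1 | voter 2 |
|---|---|---|
| $\mathbf P$ | $abcdef$ | $bcaefd$ |
| $\mathbf Q$ | $abcefd$ | $bcadef$ |

The margins agree. But no compensation applies to $\mathbf P$, and no reversal pair can be added or removed. So a rule satisfying both axioms may give $\mathbf P$ an outcome of its own.

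One might hope to save spare voters by choosing stronger axioms. The next definition captures a wide range of such choices.

**Definition 1.1.** A rule is *$k$-locally margin-based* if it takes the same value on any two profiles that have the same margins and differ at no more than $k$ members of the population. Profiles differ at a member who votes in only one of them or casts different ballots in the two.

Both axioms follow from the case $k=2$. As usual, a rule is *anonymous* if it ignores voters' names, *neutral* if it commutes with renaming candidates, and *homogeneous* if replicating a profile leaves the outcome unchanged whenever the replicated profile fits in the population.

**Theorem 1.2.** There are absolute constants $c,C>0$ such that:

1. For all $m$ and $N$, every rule satisfying Preferential Equality and Neutral Reversal is margin-based on the profiles with at most $N-Cm^{3/2}$ voters.
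2. For all sufficiently large $m$ and all $N\ge2^{Cm^2}$, some anonymous, neutral, homogeneous, $2^{cm^2}$-locally margin-based rule selects different sets of winners in two profiles with the same margins and the same number $n\le N-cm^{3/2}$ of voters.

Thus the number of spare voters needed, uniformly in $N$, is $\Theta(m^{3/2})$. Replacing the two-voter axioms by margin-preserving invariance axioms that involve $2^{cm^2}$ voters saves at most a constant factor.

The same quantity appears in a question about realizing margins. Call a skew-symmetric integer matrix *admissible* if its off-diagonal entries all have the same parity. Debord (1987), extending McGarvey (1953), showed that these are exactly the margin matrices of collections of ballots. Let $\dim M$ be the least number of ballots with margins $M$; this is the *majority dimension* of Bachmeier et al. (2019). Its linear programming relaxation is
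$$\dim^*M=\min\Big\{\sum_Ly_L:\ y\ge0,\ \sum_Ly_L\mathcal M_L=M\Big\}.$$

**Theorem 1.3.** As $m\to\infty$, the supremum of $\dim M-\dim^*M$ over admissible $m\times m$ matrices is $\Theta(m^{3/2})$.

In their conclusion, Ding et al. point to the need to understand different realizations of one margin matrix by equally many voters. The closest earlier work treats this problem for anonymous profiles without spare voters. Sturmfels and Welker (2012, Theorem 6.1) found that margin-preserving changes of two ballots connect all such realizations for $m\le5$, but not for $m=6$. Katthän (2011) describes all two-ballot changes. When only the signs of the margins are prescribed, Stearns (1959) and Erdős and Moser (1964) showed that $\Theta(m/\log m)$ voters are needed in the worst case. We know of no earlier lower bound growing with $m$ for either the number of spare voters or the gap in Theorem 1.3.

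Section 2 proves Theorem 1.2.1, Section 3 proves Theorem 1.2.2, and Section 4 proves Theorem 1.3. All implied constants are absolute.

## 2 Characterization for finite populations

Until the final step, we work with multisets of ballots. Write $\mathbf U\sim\mathbf V$ if a sequence of compensations turns $\mathbf U$ into $\mathbf V$. This equivalence relation is preserved by adding the same ballots to both sides. Any two reversal pairs are equivalent, since an adjacent transposition in $L$ can be compensated in $L^{-1}$. We therefore write $t\mathbf R$ for any $t$ reversal pairs.

### 2.1 Storing transpositions

**Lemma 2.1.** If $\mathbf U$ and $\mathbf V$ have $t$ ballots each and the same margins, then $\mathbf U+2t\mathbf R\sim\mathbf V+2t\mathbf R$.

*Proof.* We first show that $\mathbf Z+t\mathbf R\sim2t\mathbf R$ whenever $\mathbf Z$ has $2t$ ballots and zero margins.

Fix a candidate $x$. If the strings $S,T$ partition $X\setminus\{x\}$, say that the pair of ballots
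$$(TSx,\quad S^{-1}xT^{-1})$$
*stores* the candidates in $S$. It is a reversal pair when $S$ is empty. Compensations within the pair reorder $S$ and $T$ freely. After such a reordering, any $y\in T$ can be put into storage by one transposition $xy\to yx$ in the second ballot. Likewise, any stored $y$ can be released by one transposition $yx\to xy$.

Enumerate $X$ as $x_1,\dots,x_m$ and divide $\mathbf Z$ into two halves. Before stage $j$, the ballots in the first half begin with $x_1\cdots x_{j-1}$, those in the second half end with $x_{j-1}\cdots x_1$, and the $t$ auxiliary pairs are reversal pairs. In particular, the two halves together still have zero margins.

Put $x=x_j$. Raise $x$ to position $j$ in every ballot of the first half. Whenever $x$ passes a candidate $y$, compensate by storing $y$ in an auxiliary pair that does not yet store it. This is possible because $x$ passes $y$ at most $t$ times. Then lower $x$ to position $m+1-j$ in the second half, compensating by releasing candidates. Since the margin between $x$ and $y$ was zero, $x$ passes $y$ equally often in the two halves. Hence the stores end up empty. After stage $m$, all ballots form reversal pairs.

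Apply this to $\mathbf Z=\mathbf U+\mathbf V^{-1}$, where $\mathbf V^{-1}$ reverses each ballot of $\mathbf V$:
$$\mathbf U+2t\mathbf R\sim\mathbf U+\mathbf V^{-1}+\mathbf V+t\mathbf R\sim\mathbf V+2t\mathbf R.\qquad\square$$

### 2.2 Realizing margins

Write $\|E\|_p$ for the entrywise $\ell_p$ norm of a matrix. We use Littlewood's (1930) inequality, which says that every real matrix $W$ satisfies
$$\|W\|_{4/3}\le\sqrt2\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}\sigma_i\sigma'_jW_{ij}.$$

**Lemma 2.2.** If $E$ is a skew-symmetric integer matrix, then $2E$ is the margin matrix of an even number $O(\|E\|_4+m^{3/2})$ of ballots.

*Proof.* We use two of the two-voter constructions of Erdős and Moser (1964). For disjoint $S,T\subseteq X$, let $B_{S,T}$ be $1$ on $S\times T$, $-1$ on $T\times S$, and $0$ elsewhere. With $U$ listing the remaining candidates, the ballots $STU$ and $U^{-1}S^{-1}T^{-1}$ realize $2B_{S,T}$. Similarly, the ballots $x_1y_1\cdots x_ky_kU$ and $U^{-1}x_ky_k\cdots x_1y_1$ put margin $2$ on the arcs of a directed matching and $0$ on all other pairs.

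Let $\rho=\|E\|_4$, and let $W$ be the entrywise cube of $E$, so that $\|W\|_{4/3}=\rho^3$. Write $W(S,T)$ for its sum over $S\times T$. The sum in Littlewood's inequality is a signed sum of four such terms. By skew-symmetry, each term splits into two with disjoint arguments:
$$W(S,T)=W(S\setminus T,\,T)+W(S\cap T,\,T\setminus S).$$
So there are disjoint $S,T$ with $W(S,T)\ge\rho^3/12$.

Expanding fourth powers, and using $|E_{xy}|\le E_{xy}^2$ and $\sum E_{xy}^2\le m\rho^2$, we get
$$\|E-B_{S,T}\|_4^4\le\rho^4-\tfrac23\rho^3+10m\rho^2+m^2.$$
If $\rho\ge33m$, this is at most $\rho^4-\rho^3/3\le(\rho-1/12)^4$. After spending at most $12\|E\|_4$ pairs of ballots, we may thus assume $\|E\|_4<33m$.

Now $E$ is the sum, over $t\ge1$, of the signed adjacency matrices of the digraphs $\{(x,y):E_{xy}\ge t\}$. The $t$th digraph has $e_t\le\min\{m^2,(33m/t)^4\}$ arcs. At most $2\sqrt{e_t}$ vertices have degree above $\sqrt{e_t}$, and the arcs at each can be removed using two matrices $B_{S,T}$. Greedy edge coloring divides the remaining arcs into at most $2\sqrt{e_t}$ matchings. The number of pairs used is at most $6\sum_t\sqrt{e_t}=O(m^{3/2})$. $\square$

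### 2.3 Changing ballots one at a time

Let $W_1,\dots,W_k$ be independent mean-zero random $m\times m$ matrices with entries in $[-1,1]$. Each entry of their sum has fourth moment at most $3k^2$. By Markov's inequality,
$$\Pr\Big[\,\Big\|\sum_iW_i\Big\|_4\le2\sqrt{km}\,\Big]>\tfrac34.\tag{1}$$

The next lemma is a relative of the Steinitz lemma (see Grinberg and Sevast'yanov 1980) in which steps may be undone.

**Lemma 2.3.** Let $E_1,\dots,E_n$ be skew-symmetric matrices with entries in $[-1,1]$ and sum zero. One can pass from $I=\varnothing$ to $I=\{1,\dots,n\}$, adding or removing one element at a time, so that $\|\sum_{i\in I}E_i\|_4=O(m^{3/2})$ throughout.

*Proof.* First, if $k$ is a power of two, any $k$ matrices with entries in $[-1,1]$ and sum $W$ can be ordered so that every partial sum is within $\ell_4$-distance $7\sqrt{km}$ of the segment $[0,W]$. This is clear for $k=1$. Otherwise, pair the matrices and put a random member of each pair in the first half. By (1), some choice makes the sum of the first half lie within $2\sqrt{km}$ of $W/2$. Order both halves inductively, and note that $2+7/\sqrt2<7$.

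Now consider the polytope $\{y\in[0,1]^n:\sum_iy_iE_i=0\}$, which is cut from the cube by $\binom m2$ equations. Join its vertices $\mathbf 0$ and $\mathbf 1$ by a path along edges. On each edge, all but at most $\binom m2+1\le m^2$ coordinates are constantly $0$ or constantly $1$.

Round each vertex $y$ of the path to a set $I$ by including $i$ with probability $y_i$. By (1), we can choose the rounding so that $\|\sum_{i\in I}E_i\|_4\le2m^{3/2}$. Consecutive sets differ in at most $m^2$ elements. Pad the corresponding matrices $\pm E_i$ with zeros to a power of two and make the changes in the order given by the first paragraph. $\square$

### 2.4 Proof of characterization

*Proof of Theorem 1.2.1.* Let $\mathbf P,\mathbf Q$ have the same margins. Their sizes have the same parity, so by Neutral Reversal we may assume that both have $n$ ballots, say $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$.

Apply Lemma 2.3 to $E_i=(\mathcal M_{Q_i}-\mathcal M_{P_i})/2$. For each set $I$ on the resulting path, let $\mathbf H_I$ consist of the $Q_i$ with $i\in I$ and the $P_i$ with $i\notin I$. Lemma 2.2 gives a multiset $\mathbf B_I$ with margins $-2\sum_{i\in I}E_i$. After padding with reversal pairs, all the $\mathbf B_I$ have the same size $2b=O(m^{3/2})$, and we may take the first and last to be $b\mathbf R$.

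All the multisets $\mathbf H_I+\mathbf B_I$ have the same margins. Consecutive ones differ by replacing $2b+1$ ballots. Lemma 2.1 therefore yields
$$\mathbf P+(5b+2)\mathbf R\sim\mathbf Q+(5b+2)\mathbf R.$$
So if $n\le N-10b-4$, the axioms give $F(\mathbf P)=F(\mathbf Q')$ for a profile $\mathbf Q'$ with the same multiset of ballots as $\mathbf Q$.

Finally, a ballot $L$ can be transferred from a voter $i$ to any nonvoter $j$. Add $j$ with $L$ and another nonvoter $j'$ with $L^{-1}$, and then delete $i$ and $j'$. Such transfers turn $\mathbf Q'$ into $\mathbf Q$. $\square$

## 3 Counterexample for few spare voters

We build two profiles that represent the first and last values of a binary counter with order $m^2$ digits. Intermediate values can be represented only if some ballots deviate from a prescribed form. The number of spare voters bounds the total deviation. We then show that small deviations account for too few values of the counter to connect its two ends.

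### 3.1 Canonical ballots

Let $q=2^r\ge4$. Let $K$ and $K'$ be the fields of orders $q$ and $2q$, with multiplicative generators $g$ and $g'$. Put $D=(q-1)(2q-1)$. The two factors are coprime, so $(g^k,g'^k)$ runs through all pairs of nonzero elements as $k$ runs through $\mathbb Z/D\mathbb Z$.

For $\alpha\in K$, let $H(\alpha)\in\{0,1\}^K$ be the word $u\mapsto\operatorname{Tr}(\alpha u)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. These words are all the linear maps $K\to\mathbb F_2$. Define $H'(\beta)$ for $\beta\in K'$ in the same way.

There are ten *types*, each with multipliers $\xi\in K^3$ and $\zeta\in K'^3$:

| type | $\xi$ | $\zeta$ |
|---|---|---|
| $\mathsf{count}$ | $(1,0,0)$ | $(1,0,0)$ |
| $\mathsf{carry}$ | $(g,1,1)$ | $(g',1,1)$ |
| $\mathsf{copy}_2$ | $(1,1,0)$ | $(1,1,0)$ |
| $\mathsf{copy}_3$ | $(1,0,1)$ | $(1,0,1)$ |
| $ij$, for distinct $i,j\in\{1,2,3\}$ | $i$th unit vector | $j$th unit vector |

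A *state* is a triple $(\tau,\alpha,\beta)$, where $\tau$ is a type, $\alpha\in K$, and $\beta\in K'$. For $\tau=\mathsf{count}$, we require $\alpha,\beta\in\{0,1\}$. The *words* of the state are
$$x=(H(\xi_i\alpha))_{i=1}^3\in\{0,1\}^{3q},\qquad y=(H'(\zeta_i\beta))_{i=1}^3\in\{0,1\}^{6q}.$$

**Lemma 3.1.** For each type there are $O(q)$ tests, each reading at most three bits, such that the words $x$ of that type pass every test, and any string failing $k$ tests is within Hamming distance $O(k)$ of such a word. The same holds for $y$.

*Proof.* Write $x=(x^1,x^2,x^3)$. Whenever $\xi_j=0$, test $x^j(u)=0$ for all $u$. For $\mathsf{count}$, fix $u_0$ of trace $1$ and test $x^1(u)=\operatorname{Tr}(u)\,x^1(u_0)$ for all $u$. This settles that type.

For any other type, choose $i$ with $\xi_i=1$. Whenever $\xi_j\ne0$, test $x^j(u)=x^i(\xi_ju)$ for all $u$. It remains to test that $f=x^i$ is linear. Write $K=V_1\oplus V_2$ with dimensions differing by at most one. Test $f(u+v)=f(u)+f(v)$ for all $u,v\in V_1\cup V_2$.

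We use the soundness of the linearity test (Blum et al. 1993; Bellare et al. 1996): if a function $\mathbb F_2^d\to\mathbb F_2$ violates additivity on a fraction $\eta$ of pairs, then it differs from some linear map on at most a fraction $\eta$ of points. Since $|V_j|^2\ge q/2$, the restriction of $f$ to $V_j$ differs from a linear map $f_j$ on at most a fraction $2k/q$ of $V_j$. Hence $f(u+v)=f_1(u)+f_2(v)$ for all but $5k$ of the $q$ pairs $(u,v)\in V_1\times V_2$. $\square$

We now introduce five classes of candidates. A state gives each of these candidates $c$ a bit $z(c)$.

The class $A$ has two *twins* $a_u,\bar a_u$ for each *index* $u\in\{1,\dots,3q\}$, with bits $x_u$ and $1-x_u$. The class $B$ has twins $b_v,\bar b_v$ for each index $v\in\{1,\dots,6q\}$, with bits $y_v$ and $1-y_v$. We regard these as $9q$ distinct indices. The class $\mathcal F$ has one *flag* for each type, and only the flag of the state's type has bit $1$.

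Every state satisfies the following list of $O(q)$ *constraints*:

1. Exactly one flag has bit $1$. This constraint is listed $q$ times.
2. For each index, the two twins have different bits.
3. For each type and each of its tests in Lemma 3.1, if the flag of that type has bit $1$, then the bits $z(a_u)$, respectively $z(b_v)$, pass the test.

Each constraint reads at most ten bits, all from $\mathcal F\cup A$ or all from $\mathcal F\cup B$. For each constraint and each satisfying assignment $\sigma$ of its bits, introduce a *witness* $w_\sigma$. Its bit is $1$ exactly when the state induces $\sigma$. Witnesses of constraints that read $B$ form the class $B'$, and the other witnesses form the class $A'$.

Finally, introduce nine *pivots* $p_1,\dots,p_9$. Ranked in this order, they divide a ballot into ten *zones*, which we name from top to bottom
$$A'^+,\quad\mathcal F^+,\quad A^+,\quad A'^-,\quad B^+,\quad A^-,\quad B'^+,\quad B^-,\quad\mathcal F^-,\quad B'^-.$$
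The *canonical ballot* $\pi(\tau,\alpha,\beta)$ puts each nonpivot in the upper zone of its class if its bit is $1$, and in the lower zone otherwise. Within zones it follows a fixed order, which for $A$ and $B$ is by increasing index. There are $\Theta(q)$ candidates in all.

For the pairs of classes $(A',\mathcal F)$, $(A',A)$, $(A,B)$, $(B,B')$, and $(\mathcal F,B')$, the four zones alternate. So if $c$ is in the first class, $d$ is in the second, and each lies in a zone of its class, then
$$[d\text{ above }c]=(1-z(c))\,z(d).\tag{2}$$
Here brackets denote an indicator. Products of bits were encoded in pairwise comparisons by Maksimenko (2017), who showed that Boolean quadric polytopes are faces of linear ordering polytopes. We will need an encoding that also controls ballots off the face.

Define
$$\Delta(\tau,\alpha,\beta)=\mathcal M_{\pi(\tau,\alpha,\beta)}-\mathcal M_{\pi(\tau,\alpha,0)}-\mathcal M_{\pi(\tau,0,\beta)}+\mathcal M_{\pi(\tau,0,0)}.$$
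The class $A'$ always lies above $B\cup B'$, and $A$ always lies above $B'$. Hence, for fixed $\tau$, only comparisons between $A$ and $B$ can depend on both $\alpha$ and $\beta$. By (2),
$$\Delta(\tau,\alpha,\beta)\text{ equals }\pm2x_uy_v\text{ between the twins of }u\text{ in }A\text{ and of }v\text{ in }B,\text{ and }0\text{ elsewhere},\tag{3}$$
with signs independent of the state.

The counter comes from repeated doubling, a familiar way to obtain large integer relations (compare De Loera and Onn 2006). Put $\pi^*=\pi(\mathsf{count},1,1)$ and $J_k=H(g^k)H'(g'^k)^{\mathsf T}$.

**Lemma 3.2.** There are multisets $\mathbf P_0,\mathbf Q_0$ of canonical ballots, with the same margins and the same size $n_0=O(2^D)$, in which $\pi^*$ occurs $0$ and $2^D-1$ times, respectively.

*Proof.* View the matrix $xy^{\mathsf T}$ of a state as a $3\times3$ block matrix. At $(\alpha,\beta)=(g^k,g'^k)$, subtract the two $\mathsf{copy}$ matrices from the $\mathsf{carry}$ matrix. The diagonal blocks of the result are $J_{k+1}-2J_k$, $0$, and $0$. Its other blocks can be cancelled with boundedly many matrices of types $ij$. Moreover,
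$$(2^D-1)J_0+\sum_{k=0}^{D-1}2^{D-1-k}(J_{k+1}-2J_k)=0.$$
We obtain an integer relation among the matrices $xy^{\mathsf T}$ whose coefficients have absolute sum $O(2^D)$. Its only $\mathsf{count}$ state is $(\mathsf{count},1,1)$, with coefficient $2^D-1$. By (3), the matrices $\Delta$ satisfy the same relation. Expand each $\Delta$ into its four ballots. Let $\mathbf Q_0$ collect the positive terms and $\mathbf P_0$ the negative terms. $\square$

### 3.2 Penalizing other ballots

Call a function of a ballot $L$ *pairwise* if it is an affine function of $\mathcal M_L$. For $d\ge1$, put $\omega(d)=q^{-1/3}d^{-2/3}$, and note that $\sum_{d\le6q}\omega(d)\le6$.

**Lemma 3.3.** There is a pairwise function $\Phi$ with $0\le\Phi\le O(q)$ that vanishes on canonical ballots and has the following property. To each ballot $L$ one can assign a canonical ballot $\widehat L$, equal to $L$ if $L$ is canonical, and a set of *bad* indices. Call a member of $A\cup B$ *bad* if its index is bad, and *good* otherwise. Then:

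**(a)** $L$ and $\widehat L$ agree on every pair of good candidates lying in different zones of $\widehat L$.

**(b)** We have $b+J\le\Phi(L)$. Here $b$ is the number of bad indices, and $J$ is the total weight of the pairs of good candidates on which $L$ and $\widehat L$ disagree, a pair with indices $u,u'$ having weight $\omega(|u-u'|)$.

*Proof.* Suppose first that $L$ ranks the pivots in order. Call a nonpivot *stray* if it lies in neither zone of its class. The indicator that $c$ is in zone $j$ is $[c\text{ above }p_j]-[c\text{ above }p_{j-1}]$, with the evident conventions at the ends. So the indicator that $c$ is stray has a pairwise formula. Let $z(c)$ indicate that $c$ is above the pivot just below the upper zone of its class. This is also pairwise.

For each constraint, consider
$$1+\sum_\sigma z(w_\sigma)\big(\operatorname{dist}(z,\sigma)-1\big),$$
where $\sigma$ ranges over its satisfying assignments and $\operatorname{dist}$ is Hamming distance on its bits. This is a standard reduction to a quadratic function (see Freedman and Drineas 2005). The expression is nonnegative, is at least $1$ if the constraint fails, and vanishes for states.

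Its only nonlinear terms multiply a witness bit by a bit of the constraint. Rewrite these terms using (2). The result is a bounded pairwise function that equals the expression when none of the candidates involved is stray. Add a large constant times their stray indicators. The function is now nonnegative, and at least $1$ if the constraint fails, whether or not there are strays.

Let $\Phi_1$ be the sum of these functions and of the stray indicators on $A\cup B$. If $\Phi_1(L)<q$, then exactly one flag has bit $1$. By Lemma 3.1, there is a canonical ballot $\widehat L$ of that type such that, for all but $O(\Phi_1(L))$ indices, both twins occupy the same zones in $L$ as in $\widehat L$. Declare the remaining indices bad. If $\Phi_1(L)\ge q$, choose any $\widehat L$ and declare all indices bad. In both cases, (a) holds and $b=O(\Phi_1(L))$.

For indices $u<u'$ of the same class, let $\operatorname{inv}(u,u')$ count the pairs in which a twin of $u'$ is above a twin of $u$. Summing over both $A$ and $B$, put
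$$\Phi_2=\sum_{u<u'}\omega(u'-u)\big(\operatorname{inv}(u,u')-1\big).$$
If neither index is bad, each has one twin in the upper zone and one in the lower. Then $\operatorname{inv}(u,u')-1$ counts exactly the disagreements with $\widehat L$ between their twins. The terms involving bad indices sum to at least $-12b$. Thus $\Phi_2\ge J-12b$, and $\Phi_2$ vanishes on canonical ballots.

For a large constant $C_1$, the function $C_1\Phi_1+\Phi_2$ therefore satisfies (b) whenever the pivots are in order. Its pairwise formula has absolute value $O(q)$ on every ballot. Set
$$\Phi=C_1\Phi_1+\Phi_2+C_2q\sum_{j=1}^8[p_{j+1}\text{ above }p_j],$$
with $C_2$ so large that $\Phi\ge9q$ whenever the pivots are out of order. For those ballots, choose any $\widehat L$ and declare all indices bad. $\square$

For a multiset $\mathbf U$, let $\Phi(\mathbf U)=\sum_{L\in\mathbf U}\Phi(L)$. The constant term of $\Phi$ is the average of $\Phi(L)$ and $\Phi(L^{-1})$, so it lies between $0$ and $O(q)$. The rest of $\Phi(\mathbf U)$ is determined by the margins. Consequently, if $\mathbf U$ has the margins of a multiset of $n$ canonical ballots and $s\ge0$, then
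$$|\mathbf U|\le n+s\quad\Longrightarrow\quad\Phi(\mathbf U)=O(sq).\tag{4}$$

### 3.3 Counting deviations

A *dictionary* is a finite list of vectors $W$, called *atoms*, each with a *length* $h(W)\ge1$. Its *mass* is $\sum_We^{-h(W)}$. A vector has *cost at most $t$* if it can be written as $\sum_W\lambda_WW$ with
$$\sum_W|\lambda_W|\,\|W\|_2\sqrt{h(W)}\le t.$$
The following is a weighted form of Maurey's sampling argument (Pisier 1981).

**Lemma 3.4.** For all $C_0,\delta>0$ there is $\varepsilon>0$ such that, for every $d$ and every dictionary in $\mathbb R^d$ of mass at most $C_0d$, at most $e^{\delta d}$ integer vectors have cost at most $\varepsilon d$.

*Proof.* Discard zero atoms and rescale the others so that $\|W\|_2^2=h(W)$. This does not affect costs. Let $T=\sum\lambda_WW$ be an integer vector with $\sum|\lambda_W|h(W)\le\varepsilon d$.

Round each $\lambda_W$ independently to an adjacent integer $k_W$ with mean $\lambda_W$. Then $\mathbb E|k_W|=|\lambda_W|$ and $\operatorname{Var}k_W\le|\lambda_W|$. So some outcome satisfies
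$$\sum|k_W|h(W)+\Big\|T-\sum k_WW\Big\|_2^2\le2\varepsilon d.$$
Let $T'$ be a nearest integer vector to $\sum k_WW$, chosen by a fixed convention. Then
$$\|T-T'\|_1\le\|T-T'\|_2^2\le4\Big\|T-\sum k_WW\Big\|_2^2.$$
Thus $T$ is determined by an integer vector $(k,T-T')$ with $\sum|k_W|h(W)+\|T-T'\|_1\le8\varepsilon d$.

For $\theta,h\ge1$, we have $\sum_{j\in\mathbb Z}e^{-\theta|j|h}\le1+4e^{-\theta h}\le\exp(4e^{1-\theta}e^{-h})$. Multiplying over all coordinates shows that the number of such vectors is at most
$$\exp\big(8\theta\varepsilon d+4e^{1-\theta}(C_0+1)d\big).$$
Choose $\theta$ large and then $\varepsilon$ small. $\square$

Let $G(L)$ be the $A\times B$ matrix with entries $G(L)(a,b)=[b\text{ above }a]$.

**Lemma 3.5.** There is a dictionary in $\mathbb R^{A\times B}$ of mass $O(q^2)$ in which $G(L)-G(\widehat L)$ has cost $O(\sqrt q\,\Phi(L))$ for every ballot $L$.

*Proof.* We introduce two kinds of atoms and then decompose the matrix.

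*Intervals.* A *group* is the content of one of the zones $A^\pm,B^\pm$ of a canonical ballot. There are $O(q)$ groups, since each depends on only one of $\alpha$ and $\beta$. A group contains one twin of every index of its class.

Take a group $Y$, a candidate $c$ in the other one of the classes $A,B$, and a dyadic interval $I\subseteq\{1,\dots,8q\}$ of size $8q/2^\ell$. Include, with length $\ell+1$, the indicator of the pairs formed by $c$ and the members of $Y$ with index in $I$. These atoms have mass $O(q^2)\sum_\ell2^\ell e^{-\ell}=O(q^2)$.

Any interval is a disjoint union of dyadic intervals, with at most two of each size. Hence the corresponding indicator for an arbitrary interval has cost
$$O\Big(\sum_\ell\sqrt{q2^{-\ell}(\ell+1)}\Big)=O(\sqrt q).\tag{5}$$

*Staircases.* A *frame* is a collection of rectangles $R_j\times S_j\subseteq A\times B$, with the $R_j$ pairwise disjoint and the $S_j$ pairwise disjoint. Its *area* is $\sum_j|R_j||S_j|$. A *staircase* on a frame is a matrix that agrees on the frame with $G(L')$, for some ballot $L'$, and is zero elsewhere.

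Let $h\ge1$, and consider a family of at most $e^h$ frames, each involving at most $h$ candidates and having area at most $t$. We claim that atoms of total mass at most $1$ suffice to give all their staircases cost $O(\sqrt{th})$.

In each nonempty rectangle $R\times S$, take a median $s$ of $S$ under $L'$. Split the other candidates into those above $s$, giving $R',S'$, and those below $s$, giving $R'',S''$. On this rectangle, the staircase is the indicator of $R''\times(S'\cup\{s\})$ plus staircases on $R'\times S'$ and $R''\times S''$. The new frame has at most half the area of the old.

Iterating writes the staircase as $\sum_{\ell\ge0}W_\ell$, with $\|W_\ell\|_2^2\le2^{-\ell}t$. The matrix $W_\ell$ is determined by the original frame and by $\ell+1$ labels from $\{\text{above},\text{median},\text{below}\}$ for each of its candidates. So there are at most $e^h3^{(\ell+1)h}\le e^{3(\ell+1)h}$ possibilities for $W_\ell$. Include each nonzero possibility with length $4(\ell+1)h$. The mass is at most $\sum_\ell e^{-(\ell+1)}<1$, and the cost is at most $\sum_\ell\sqrt{2^{-\ell}t\cdot4(\ell+1)h}=O(\sqrt{th})$. This proves the claim.

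For each integer $\kappa$ with $1\le\kappa\le\lceil\max\Phi\rceil=O(q)$, divide the indices of each class into consecutive *windows* of size $4\kappa$, the last possibly shorter. Apply the claim to the following two families, and to their counterparts with $A$ and $B$ exchanged.

- **(i)** Single rectangles $R\times S$ with $|R|\le2\kappa$ and $|S|\le2\kappa+8\kappa^{2/3}q^{1/3}$. The latter bound is $O(\kappa^{2/3}q^{1/3})$. An $n$-element set has at most $e^{2\sqrt{kn}}$ subsets of size at most $k$. We may therefore take $h=O(\kappa^{1/3}q^{2/3})$ and $t=O(\kappa^{5/3}q^{1/3})$.
- **(ii)** Frames with $\sum_j|R_j|\le2\kappa$ in which $S_j$ consists of at most $4\kappa$ candidates with indices in window $j$. Such a frame is specified by its rows, its columns, and a window for each row. This gives $2^{18q}\,O(q/\kappa)^{2\kappa}=e^{O(q)}$ choices. We may take $h=O(q)$ and $t=8\kappa^2$.

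In both families, every staircase has cost $O(\kappa\sqrt q)$. The mass added over all $\kappa$ is $O(q)$.

*Decomposition.* By Lemma 3.3(a), $G(L)-G(\widehat L)$ vanishes on pairs of good candidates. We may thus assume that some index is bad. Then $\kappa=\lceil\Phi(L)\rceil\le2\Phi(L)$. Let $A_0,B_0$ be the sets of bad candidates, each of size at most $2\kappa$.

We show that the part of $G(L)$ in bad rows or columns has cost $O(\kappa\sqrt q)$. The argument uses only (a) and $b+J\le\kappa$. It therefore applies to $G(\widehat L)$ too, with the same bad indices, and the lemma follows.

The part on $A_0\times B_0$ is a staircase from (i). Next consider $A_0\times(Y\setminus B_0)$, where $Y\subseteq B$ is one of the two groups of $\widehat L$. Call a good member of $Y$ *calm* if its disagreements with other good members, as in (b), have total weight less than $\frac14(\kappa/q)^{1/3}$. Let $S$ consist of the members of $Y$ that are not calm, including the bad ones. By (b),
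$$|S|\le\kappa+8\kappa^{2/3}q^{1/3}.$$

Two calm members whose indices differ by $d\ge4\kappa$ appear in $L$ in index order. For otherwise, each good member with an index between theirs is out of order with one of the two. There are at least $d-1-\kappa\ge d/2$ such members. So one of the two has disagreements of weight at least $\frac d4\omega(d)=\frac14(d/q)^{1/3}$, contrary to calmness.

For $a\in A_0$, let $j(a)$ be the first window containing a calm member ranked below $a$, or the last window if there is none. Calm members in windows before $j(a)$ are above $a$. By the preceding paragraph, calm members in windows after $j(a)+1$ are below $a$.

Let $\Pi$ be the indicator of the pairs $(a,b)\in A_0\times Y$ with $b$ in a window before $j(a)$. For $i=0,1$, let $G_i$ be the part of $G(L)$ on the pairs with $a\in A_0$ and $b$ a calm member in window $j(a)+i$. Then
$$G(L)|_{A_0\times(Y\setminus B_0)}=\Pi-\Pi|_{A_0\times S}+G(L)|_{A_0\times(S\setminus B_0)}+G_0+G_1.$$
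The first term has cost $O(\kappa\sqrt q)$ by (5). The second is a staircase from (i): list $S$ in index order and insert each $a$ just before window $j(a)$. The third is also a staircase from (i). The last two are staircases from (ii).

The parts formed by $B_0$ and a group in $A$ are treated symmetrically, with $\Pi$ now indicating the windows after $j(b)+1$. $\square$

We now extract the digits of the counter. For $u\in K$ and $v\in K'$, write $\bar a_{i,u}$ and $b_{i,v}$ for the candidates belonging to these coordinates of the $i$th blocks of $x$ and $y$. Define a linear map $\Lambda:\mathbb R^{A\times B}\to\mathbb R^{3D}$ by
$$\Lambda(E)_{i,k}=\frac2{q^2}\sum_{u\in K,\,v\in K'}(-1)^{H(g^k)(u)+H'(g'^k)(v)}\,E(\bar a_{i,u},b_{i,v}).$$
By orthogonality of characters, $\Lambda$ annihilates constant matrices and satisfies $\|\Lambda(E)\|_2\le(2\sqrt2/q)\|E\|_2$. For a canonical ballot, (2) says that the entry of $G$ at $(\bar a_u,b_v)$ is $x_uy_v$. Orthogonality then gives
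$$\Lambda\big(G(\pi(\tau,\alpha,\beta))\big)_{i,k}=[\xi_i\alpha=g^k\text{ and }\zeta_i\beta=g'^k].\tag{6}$$

For a multiset $\mathbf U$, put
$$\operatorname{err}(\mathbf U)=\sum_{L\in\mathbf U}\Lambda(G(L))-\sum_{L\in\mathbf U}\Lambda(G(\widehat L)).\tag{7}$$
The first sum depends only on $\mathcal M_{\mathbf U}$, because $G(L)(a,b)=(1+\mathcal M_L(b,a))/2$. The second sum is an integer vector by (6).

**Proposition 3.6.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathbf U$ range over all multisets that, for some $n$, have the margins of $n$ canonical ballots and satisfy $|\mathbf U|\le n+\varepsilon_0q^{3/2}$. Then $\operatorname{err}(\mathbf U)$ is an integer vector and takes at most $2^{D/4}$ values.

*Proof.* The first sum in (7) can be computed from the canonical ballots, so it is integral. Apply $\Lambda$ to the dictionary of Lemma 3.5, keeping the lengths. The resulting dictionary has mass $O(q^2)=O(D)$. By (4), the cost of $\operatorname{err}(\mathbf U)$ in it is
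$$O\big(q^{-1}\sqrt q\,\Phi(\mathbf U)\big)=O(\varepsilon_0q^2)=O(\varepsilon_0D).$$
Apply Lemma 3.4 with $d=3D$ and $\delta=(\ln2)/12$. $\square$

### 3.4 Proof of the lower bound

*Proof of Theorem 1.2.2.* Choose the largest $q$ for which the construction uses at most $m-2$ candidates, so that $q=\Theta(m)$. Append the remaining candidates, in a fixed order, to the bottom of every canonical ballot. We evaluate $\Phi$, $G$, and $\widehat L$ after deleting these candidates.

Put $n=N-\lfloor\varepsilon_0q^{3/2}\rfloor$. If $C$ is large enough, then $N\ge2^{Cm^2}$ implies $n>2n_0+2$ and $n>N/2$. To each of $\mathbf P_0$ and $\mathbf Q_0$, add $n-n_0$ copies of $\pi(\mathsf{count},0,0)$, transposing the last two appended candidates in one copy. Assign the ballots to voters, obtaining profiles $\mathbf P,\mathbf Q$ with a common margin matrix $M$. Its majority relation is a linear order, and it has entries equal to $n$ and to $n-2$.

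For any profile $\mathbf U$ with margins $M$, let $t(\mathbf U)$ count its ballots $L$ with $\widehat L=\pi^*$. Thus $t(\mathbf P)=0$ and $t(\mathbf Q)=2^D-1$. For an integer vector $T$, define
$$\chi(T)=\sum_{k=0}^{D-1}2^k(T_{1,k}-T_{2,k}-T_{3,k})\pmod{2^D-1}.$$
We evaluate $\chi(\Lambda(G(\pi)))$ on canonical ballots using (6). The value is $0$ if $\alpha=0$, if $\beta=0$, or if the type is $ij$. At $(g^k,g'^k)$, a $\mathsf{carry}$ ballot gives $2^{k+1}-2^k-2^k=0$, and a $\mathsf{copy}$ ballot gives $2^k-2^k=0$. The only remaining ballot is $\pi^*$, which gives $1$.

Computing the first sum in (7) from $\mathbf P$, we conclude that
$$\chi(\operatorname{err}(\mathbf U))\equiv-t(\mathbf U)\pmod{2^D-1}.$$
Every profile has at most $N\le n+\varepsilon_0q^{3/2}$ voters. By Proposition 3.6, $t$ therefore takes at most $2^{D/4}+1$ values in $[0,2^D-1]$. These include both endpoints. So there are consecutive attained values $t_0<t_1$ in this interval with $t_1-t_0>2^{D/2}$.

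Call a profile *exceptional* if some renaming of candidates turns it into a profile $\mathbf U$ with margins $M$ and $t(\mathbf U)\ge t_1$. Since the majority relation of $M$ is linear, at most one renaming produces the margins $M$, and it is determined by the profile's margins.

Let $F$ select all candidates in exceptional profiles. In every other profile, let $F$ select the Minimax winners, namely the candidates $x$ minimizing $\max_y\mathcal M(y,x)$. This rule is anonymous and neutral. Moreover, $F(\mathbf Q)=X$, whereas $F(\mathbf P)$ consists of the Condorcet winner alone.

Suppose two profiles have the same margins and differ at no more than $2^{D/2}$ members of the population. If they can be renamed to have margins $M$, their values of $t$ then differ by at most $2^{D/2}$, and so lie on the same side of the gap. Thus in all cases both profiles are exceptional or neither is. Hence $F$ is $2^{D/2}$-locally margin-based.

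For homogeneity, suppose that a profile and its $k$-fold replication, with $k\ge2$, both fit in the population. The original has at most $N/2<n$ voters, so it has no margin equal to $n$. In the replication, any two off-diagonal margins differ by a multiple of $2k$, so $n$ and $n-2$ cannot both occur. Neither profile is exceptional, and Minimax is homogeneous.

Since $D=\Theta(m^2)$ and $N-n=\Theta(m^{3/2})$, the theorem follows. $\square$

## 4 The number of voters realizing a margin matrix

*Proof of Theorem 1.3.* For the upper bound, take an optimal basic solution of the program defining $\dim^*M$. It has at most $\binom m2$ nonzero weights. Round them independently to adjacent integers, preserving their means.

By Chebyshev's inequality, with probability at least $3/4$ the resulting multiset has at most $\dim^*M+m$ ballots. By (1), with probability above $3/4$ its margins are within $\ell_4$-distance $2m^{3/2}$ of $M$. Choose an outcome with both properties, and add one ballot if necessary to match the parity of $M$. The remaining difference is $2E$, where $E$ is a skew-symmetric integer matrix with $\|E\|_4=O(m^{3/2})$. Lemma 2.2 realizes it with $O(m^{3/2})$ further ballots.

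For the lower bound, choose $q=\Theta(m)$ and append candidates as in Section 3.4. Over $\mathbb F_2$, the matrices $J_k$ lie in a space of dimension $r(r+1)$. Hence at least $2^{D-r(r+1)}$ vectors $e\in\{0,1\}^D$ make every entry of $\sum_ke_kJ_k$ even. For each such $e$, let $\mathbf V_e$ contain, for every $k$ with $e_k=1$, the four $\mathsf{copy}_2$ ballots with parameters
$$(g^k,g'^k),\quad(g^k,0),\quad(0,g'^k),\quad(0,0).$$
Put $M_e=\frac12\mathcal M_{\mathbf V_e}$, so that $\dim^*M_e\le|\mathbf V_e|/2$. We have
$$M_e=\sum_ke_k\big(\mathcal M_{\pi(\mathsf{copy}_2,g^k,0)}+\mathcal M_{\pi(\mathsf{copy}_2,0,g'^k)}\big)+\frac12\sum_ke_k\,\Delta(\mathsf{copy}_2,g^k,g'^k).$$
The first term has even entries because it comes from an even number of ballots. The second has even entries by (3) and the choice of $e$. So $M_e$ is admissible.

Suppose that every $M_e$ is realized by a multiset $\mathbf U_e$ of at most $\dim^*M_e+\frac12\varepsilon_0q^{3/2}$ ballots. Then Proposition 3.6 applies to all the doubled multisets $2\mathbf U_e$. Computing the first sum in (7) from $\mathbf V_e$, and noting that the second is even, we get
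$$\operatorname{err}(2\mathbf U_e)_{1,k}\equiv e_k\pmod2.$$
Different vectors $e$ therefore give different values of $\operatorname{err}$. This implies $2^{D-r(r+1)}\le2^{D/4}$, which is false for large $q$. $\square$

## 5 Conclusion

For linear ballots, the characterization of margin-based rules survives in a finite population if order $m^{3/2}$ voters are held in reserve, however large the election. Uniformly over population sizes, this order cannot be improved, even by far stronger local invariance axioms.

The counterexample uses many candidates and a population of size $2^{\Omega(m^2)}$. For small elections, Lemma 2.1 shows that $O(n)$ spare voters suffice for $n$ voters. It remains open how many are needed when $n$ is polynomial in $m$, and what the corresponding threshold is when ballots may contain ties.
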